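# A SHORT PROOF OF HINT EQUIVALENCE AT POLYTOPE VERTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hints can improve an optimistic controller only while its actions still respond to them. Anonymous (2026) showed that this response is summable for fixed-step log-barrier mirror descent when cumulative costs expose a polytope vertex with a linear margin. All bounded hint policies then have the same logarithmic regret, up to a constant. We give a three-step elementary proof of the full theorem. Stationarity places every possible action in one convex cap of the polytope. Applying the margin at two opposite points bounds the curvature throughout this cap. The optimal values of successive updates then telescope to the regret. The argument needs no conjugate function, regret identity, rescaling, or preliminary localization, and its sensitivity constants are explicit from the first round. We also shorten the proof of the companion reduction to a simplex face.

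## 1 INTRODUCTION

Optimistic mirror descent adjusts each action using a prediction of the next cost (Rakhlin & Sridharan, 2013). How much can the choice of prediction matter once the controller approaches a vertex? The main theorem of Anonymous (2026, Theorem 4) answers this for quadratic-plus-log-barrier potentials on arbitrary polytopes. Under a cumulative margin, the loss differences between any two bounded hint policies are absolutely summable. Each policy has regret $(\nu_v/\eta)\log T+O(1)$, where $\nu_v$ is the barrier weight active at the vertex and $\eta$ is the step size.

The original proof is local. It separates the active barrier from a smooth remainder, shows that actions reach a neighborhood of the vertex, improves their rate of approach, and bounds every rescaled active slack on both sides. An exact Bregman identity and the conjugate potential convert these estimates into regret. We show that global inequalities make this analysis unnecessary.

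**Contributions.** The theorems are due to Anonymous (2026). Our contribution is their proofs.

- We prove the vertex theorem with unchanged hypotheses, conclusions, and uniformity (Theorem 1). The curvature estimate does not distinguish active from inactive constraints, so nonsimple vertices and redundant inequalities need no attention. The active set enters only when the coefficient $\nu_v$ is evaluated.
- We use the same first step to prove the face reduction without comparing roots of normalization equations or estimating a Schur complement (Theorem 2). The vertex proof does not depend on this part.

**Relation to prior work.** The only earlier proofs of these theorems that we know are in Anonymous (2026, Appendices F and G). We keep their order of argument, from location to curvature to regret. Our tools are classical, and we derive each where it is used.

Step 1 is the duality-gap bound for the central path (Boyd & Vandenberghe, 2004, Chapter 11). De Marchi et al. (2026) use the underlying barrier inequality for mirror descent with boundary solutions, and the original proof uses its active part after localization. Step 2 uses the feasibility of the Dikin ellipsoid (Dikin, 1967; Nesterov & Nemirovskii, 1994). It is a localized form of the bound on a barrier's Hessian by the inverse squared diameter of its domain (Hazan & Megiddo, 2023, Proposition 3). The closest online use of this idea that we know is by Ito & Takemura (2023), who control the size of the ellipsoid through the suboptimality of its center in linear bandits. Step 3 is the leader comparison of Kalai & Vempala (2005), applied in both directions. Its test point at distance of order $1/T$ from the boundary is standard (Abernethy et al., 2008) and also occurs in the original proof.

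## 2 CONTROLLER AND STATIONARITY

Let $P=\{z\in\mathbb R^d:s_j(z)\ge0,\ j=1,\dots,k\}$ be bounded, where $s_j$ is affine with gradient $a_j$. Assume some point makes all slacks positive, and put $\mathcal Z=\operatorname{int}P$. For $Q\succeq0$, $h\in\mathbb R^d$, and weights $\mu_j>0$, the potential is

$$R(z)=\tfrac12z^\top Qz+\langle h,z\rangle-\sum_j\mu_j\log s_j(z).$$

Its derivatives are

$$\nabla R(z)=Qz+h-\sum_j\frac{\mu_ja_j}{s_j(z)},\qquad \nabla^2R(z)=Q+\sum_j\frac{\mu_ja_ja_j^\top}{s_j(z)^2}.\tag{1}$$

Since $P$ is bounded, the Hessian is positive definite and $R$ tends to infinity at the boundary. Hence $R$ plus any linear function has a unique minimizer in $\mathcal Z$, which is its only stationary point.

Write $D_R(x,y)=R(x)-R(y)-\langle\nabla R(y),x-y\rangle$. Fix $\eta>0$ and $b_1\in\mathcal Z$. Given costs $c_t$ and hints $m_t$, the controller's action map, played action, and next base state are

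$$z_t(m)=\operatorname*{arg\,min}_{z\in\mathcal Z}\{\eta\langle m,z\rangle+D_R(z,b_t)\},\qquad z_t=z_t(m_t),\qquad b_{t+1}=z_t(c_t).$$

In particular, $b_t=z_t(0)$. With $S_t=c_1+\dots+c_t$ and $S_0=0$, stationarity and induction give

$$\nabla R(z_t(m))=\nabla R(b_1)-\eta(S_{t-1}+m).\tag{2}$$

Thus all hint policies facing the same costs share the map $z_t(\cdot)$. Define

$$\operatorname{Reg}_T(v)=\sum_{t=1}^T\langle c_t,z_t-v\rangle,\qquad J_t(m)=[\nabla^2R(z_t(m))]^{-1},$$

and let $F_t=D_R(b_{t+1},z_t)$ and $B_t=D_R(z_t,b_{t+1})$. Vector norms are Euclidean. All statements are pathwise, so hints may be chosen by any rule.

## 3 A SHRINKING CAP GIVES POLICY EQUIVALENCE

Let $v$ be a vertex of $P$. Call constraint $j$ *active* if $s_j(v)=0$, and let $\nu_v$ be the sum of the active weights. The margin condition is that, for some $\delta>0$ and $t_0\ge1$,

$$\langle S_t,z-v\rangle\ge\delta t\|z-v\|\qquad(z\in P,\ t\ge t_0).\tag{3}$$

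**Theorem 1** (Equivalence at an exposed vertex; Anonymous, 2026, Theorem 4)**.** *Assume (3), $\|c_t\|\le G$, and $\|m_t\|\le H$. Then*

$$\operatorname{Reg}_T(v)=\frac{\nu_v}{\eta}\log T+O(1),\qquad F_t+B_t=O(t^{-2}),\qquad \sup_{\|m\|\le H}\|J_t(m)\|_{\rm op}=O(t^{-2}).$$

*The actions $z_t,z_t'$ of any two such policies on the same costs satisfy*

$$\sum_{t=n+1}^T|\langle c_t,z_t-z_t'\rangle|\le C/n\qquad(T>n\ge1).$$

*All constants are determined by $P,R,v,G,H,\delta,t_0,\eta,b_1$. Nonsimple vertices and redundant active constraints are included.*

*Proof.* Translate so that $v=0$. Changing $h$ affects neither $D_R$ nor $\nabla^2R$, so we may also assume $\nabla R(b_1)=0$. Put $K=\max\{G,H\}$, $r=\max_{z\in P}\|z\|$, and $\mu_*=\min_j\mu_j$. Since $\|S_t\|\le Gt$, the constant $\beta=(\delta+G)t_0r$ extends (3) to every round:

$$\delta t\|z\|\le\langle S_t,z\rangle+\beta\qquad(z\in P,\ t\ge1).\tag{4}$$

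**Step 1: all actions lie in one cap.** Let $z=z_t(m)$ with $\|m\|\le K$. Every constraint satisfies $\langle a_j,z\rangle=s_j(z)-s_j(0)\le s_j(z)$. By (1), (2), and $Q\succeq0$,

$$\eta\langle S_{t-1}+m,z\rangle=-\langle\nabla R(z),z\rangle\le\|h\|r+\sum_j\mu_j.$$

As $\|c_t-m\|\le2K$, the action belongs to the convex set

$$\mathcal C_t=\{z\in\mathcal Z:\langle S_t,z\rangle\le\alpha\},\qquad \alpha=\frac{\|h\|r+\sum_j\mu_j}{\eta}+2Kr.$$

**Step 2: curvature is large throughout the cap.** Take any $z\in\mathcal C_t$ and any direction $w$, scaled so that $w^\top\nabla^2R(z)w=\mu_*$. By (1), $|\langle a_j,w\rangle|\le s_j(z)$ for every $j$. Hence both $z+w$ and $z-w$ lie in $P$. Averaging (4) at these two points cancels $\langle S_t,w\rangle$ and gives

$$\max\{\|z\|,\|w\|\}\le\frac{\|z+w\|+\|z-w\|}{2}\le\frac{\rho}{t},\qquad \rho=\frac{\alpha+\beta}{\delta}.\tag{5}$$

The direction was arbitrary, so on $\mathcal C_t$ every eigenvalue of $\nabla^2R$ is at least $t^2/\Lambda$, where $\Lambda=\rho^2/\mu_*$. This proves $\|J_t(m)\|_{\rm op}\le\Lambda/t^2$ for $\|m\|\le K$.

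Now let $z=z_t(m)$ and $z'=z_t(m')$ with $\|m\|,\|m'\|\le K$. The segment between them lies in $\mathcal C_t$. Integrating the Hessian along it and using (2),

$$\frac{t^2}{\Lambda}\|z-z'\|^2\le\langle\nabla R(z)-\nabla R(z'),z-z'\rangle\le2\eta K\|z-z'\|.\tag{6}$$

Therefore

$$\|z_t(m)-z_t(m')\|\le2\eta K\Lambda/t^2.\tag{7}$$

Summing over $t>n$ proves the policy bound with $C=2\eta GK\Lambda$. For $(m,m')=(m_t,c_t)$, the middle term of (6) equals $F_t+B_t$. Hence $F_t+B_t\le4\eta^2K^2\Lambda/t^2$.

**Step 3: optimal values telescope to regret.** For $t\ge0$, let

$$W_t=\min_{z\in\mathcal Z}\{\eta\langle S_t,z\rangle+R(z)\}.$$

By (2), the minimizer is $b_{t+1}$. Inserting each of two consecutive minimizers into the other's objective gives

$$\eta\langle c_t,b_{t+1}\rangle\le W_t-W_{t-1}\le\eta\langle c_t,b_t\rangle.$$

By (7), both ends are $\eta\langle c_t,z_t\rangle+O(t^{-2})$. Since $W_0=R(b_1)$, summation yields $\eta\operatorname{Reg}_T(0)=W_T+O(1)$.

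To estimate $W_T$, note that the quadratic and linear parts of $R$ are bounded on $P$, as are all slacks. At the minimizer $b_{T+1}\in\mathcal C_T$, the cost term is at least $-\eta\beta$ by (4), and each active slack is at most $\|a_j\|\rho/T$ by (5). Thus

$$W_T\ge\nu_v\log T-O(1).$$

At the point $b_1/T\in\mathcal Z$, the cost term is at most $\eta Gr$. Each active slack equals $s_j(b_1)/T$, and each inactive slack is at least $\min\{s_j(0),s_j(b_1)\}>0$. Thus

$$W_T\le\nu_v\log T+O(1).$$

This proves the regret formula. Every constant used depends only on the listed parameters. □

The main saving is (5), which bounds the distance to the vertex and the inverse curvature together. Because it holds on a convex set containing all relevant states, it also controls their differences. Table 1 records what the three steps replace. None of the auxiliary results in its middle column is used above.

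Table 1: Ingredients of the two proofs. Section and theorem numbers in the middle column refer to Anonymous (2026).

| Purpose | Original proof | Present proof |
|---|---|---|
| Distance to the vertex | Split the potential, prove $O(\log t/t)$, then improve it locally (F.1) | Step 1 and (5) |
| Inverse Hessian | Rescale, bound active slacks on both sides, and use spanning normals (F.2) | The same inequality (5) |
| Early rounds | Entry times and compactness (F.1, F.2) | The constant in (4) |
| Divergences and policy differences | Taylor expansion of the conjugate (F.3) and the sensitivity identity (Theorem 3) | Inequality (6) |
| Regret | Exact identity with boundary extension (Theorem 1), a third divergence, and conjugacy (F.3) | Exchange consecutive minimizers and evaluate two points |

## 4 THE SAME FIRST STEP GIVES THE FACE REDUCTION

Now take the simplex, with $z_0=1-\sum_{i=1}^dz_i$ and $R(z)=-\sum_{i=0}^d\mu_i\log z_i$. Subscripts $i,j,l$ denote coordinates in this section. Partition $\{1,\dots,d\}$ into nonempty sets $I$ and $N$, and put $A=I\cup\{0\}$. Suppose costs and hints are bounded and, for some finite $D$ and $\delta>0$,

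$$|S_{t,i}|\le D\quad(i\in I),\qquad S_{t,j}\ge\delta t\quad(j\in N,\ t\ge t_0).\tag{8}$$

The face potential is $R_A(u)=-\sum_{i\in A}\mu_i\log u_i$, where $u_0=1-\sum_{i\in I}u_i$. With $y_1=\nabla R(b_1)$, define the face action $u_t(m_I)$ by

$$\nabla R_A(u_t(m_I))=y_{1,I}-\eta(S_{t-1,I}+m_I),$$

and let $J_{A,t}(m_I)$ be the inverse Hessian of $R_A$ at this point.

**Theorem 2** (Reduction to a simplex face; Anonymous, 2026, Theorem 5)**.** *Assume (8). For all sufficiently large $t$,*

$$z_{t,j}(m)=\frac{\mu_j}{\eta S_{t-1,j}}+O(t^{-2})\quad(j\in N),\qquad z_{t,I}(m)=u_t(m_I)+O(t^{-1}).\tag{9}$$

*With blocks indexed by $(I,N)$,*

$$J_t(m)=\begin{pmatrix}J_{A,t}(m_I)+O(t^{-1})&O(t^{-2})\\O(t^{-2})&O(t^{-2})\end{pmatrix}.\tag{10}$$

*The cumulative loss satisfies*

$$\sum_{t=1}^T\langle c_t,z_t\rangle=\sum_{t=1}^T\langle c_{t,I},u_t(m_{t,I})\rangle+O(\log(1+T)).\tag{11}$$

*If two policies' hints agree on $I$, then $\sum_{t>n}|\langle c_t,z_t-z_t'\rangle|=O(n^{-1})$. All estimates are uniform over the allowed costs and hints.*

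*Proof.* Write $z=z_t(m)$, $u=u_t(m_I)$, and $\theta=\eta(S_{t-1}+m)-y_1$, and set $\theta_0=0$. Equation (2) becomes

$$\mu_i/z_i=\theta_i+\lambda\quad(0\le i\le d),\qquad\lambda=\mu_0/z_0>0.$$

As in Step 1, multiply by $z_i$ and sum to get $\lambda=\sum_i\mu_i-\sum_i\theta_iz_i$. All $\theta_i$ are uniformly bounded below, so $\lambda=O(1)$. For $i\in A$, the coefficient $\theta_i$ is bounded, so $z_i$ stays bounded away from zero. For $j\in N$, we have $\mu_j/z_j=\eta S_{t-1,j}+O(1)$. This proves the first part of (9). It also gives $\varepsilon:=\sum_{j\in N}z_j=O(t^{-1})$, which holds for all $t$ because $\varepsilon\le1$.

The point $z_I$ nearly solves the face equation:

$$\partial_iR_A(z_I)-\partial_iR_A(u)=\frac{\mu_0}{z_0+\varepsilon}-\frac{\mu_0}{z_0}=O(t^{-1})\qquad(i\in I).$$

All eigenvalues of $\nabla^2R_A$ are at least $\min_i\mu_i$. Arguing as in (6) gives $z_I=u+O(t^{-1})$ for all $t$, and hence $z_0=u_0+O(t^{-1})$. This completes (9). The one-round losses in (11) therefore differ by $O(t^{-1})$, and summation proves (11).

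Put $p_i=z_i^2/\mu_i$. The Hessian is $\operatorname{diag}_{i\ge1}(1/p_i)+\mathbf 1\mathbf 1^\top/p_0$. Direct multiplication verifies the Sherman–Morrison formula

$$[J_t(m)]_{ij}=p_i\mathbf 1_{\{i=j\}}-\frac{p_ip_j}{\sum_{l=0}^dp_l}.$$

The same formula gives $J_{A,t}(m_I)$, with $u$ replacing $z$ and the sum taken over $A$. Both denominators are at least $1/\sum_l\mu_l$ by Cauchy–Schwarz. Since $p_j=O(t^{-2})$ on $N$ and $p_i=u_i^2/\mu_i+O(t^{-1})$ on $A$, (10) follows entry by entry.

Finally, the inverse function theorem applied to (2) gives $\nabla_mz_t(m)=-\eta J_t(m)$. Along a segment between hints that agree on $I$, only the columns in $N$ contribute. The two actions thus differ by $O(t^{-2})$, and summation proves the tail bound. □

## 5 CONCLUSION

Hint equivalence at a vertex follows from the size of one convex set. The barrier keeps every action within a bounded cumulative cost of the vertex, and the margin shrinks that set to diameter $O(1/t)$. The curvature there is consequently at least of order $t^2$. Hints have summable effects, and regret tracks a single optimal value whose growth counts the active weights.

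The proofs retain the original assumptions of fixed step size, full feedback, and a common cost sequence. We do not revisit the calibration, learned-separation, or scalar-curvature results of Anonymous (2026).

## AI USE STATEMENT

This paper was written by Claude, an AI system. The proofs use no numerical computation and have not been checked by a proof assistant.

## REFERENCES

Jacob Abernethy, Elad Hazan, and Alexander Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *Conference on Learning Theory*, 2008.

Anonymous. Prediction losses and the value of hints in optimistic mirror descent. Under review at ICLR 2027, 2026.

Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

Alberto De Marchi, Yura Malitsky, and Adrien B. Taylor. Mirror descent algorithms with logarithmic barriers, 2026. arXiv:2608.22834.

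I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Doklady Akademii Nauk SSSR*, 174:747–748, 1967.

Elad Hazan and Nimrod Megiddo. An efficient interior-point method for online convex optimization, 2023. arXiv:2307.11668.

Shinji Ito and Kei Takemura. Best-of-three-worlds linear bandit algorithm with variance-adaptive regret bounds, 2023. arXiv:2302.12370.

Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

Yurii Nesterov and Arkadii Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

Alexander Rakhlin and Karthik Sridharan. Online learning with predictable sequences. In *Conference on Learning Theory*, pp. 993–1019, 2013. arXiv:1208.3728.
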